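# Limits of Coulomb GANs: Optimal Nash Equilibria and the Latent Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulomb GANs were designed so that every local Nash equilibrium in function space reproduces the target distribution. We ask which kernels can deliver this guarantee for locally Lipschitz generators $G:\mathbb R^n\to\mathbb R^m$. We consider all scale mixtures of Gaussians, a class that contains the Plummer, Gaussian, Laplace and Riesz kernels. We prove that there is an absolute constant $C_0$ such that the guarantee fails for every such kernel with a singularity of order at most $d$, whenever $n,m\ge d+C_0$. In our equilibria the generator is smooth, the target is the output of another smooth generator, and the two supports are disjoint connected manifolds. Conversely, the guarantee holds for the unsoftened kernel $\|a-b\|^{-d}$ if $0<d<m-2$ and $n\le d+2$. Hence, for large $m$, a Gaussian mixture kernel with finite discriminator loss and only optimal equilibria exists if $n<m/2+2$, and does not exist if $n\ge m/2+C_0$.

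## 1 Introduction

Generative adversarial networks (GANs) are trained by local steps, so learning can stop at any local Nash equilibrium. The Coulomb GAN (Unterthiner et al., 2018) aims to make all these equilibria optimal. Its discriminator learns the potential of oppositely charged real and generated samples, and its generator moves samples up that potential. The Coulomb exponent $m-2$ is numerically unstable in high dimension. It is therefore replaced by the Plummer kernel
$$k(a,b)=(\|a-b\|^2+\epsilon^2)^{-d/2}$$
with a small exponent $d$. Theorem 2 of that paper asserts that every local Nash equilibrium still matches the target.

Three questions decide how far this design can be taken. First (I), does the guarantee hold for the generators that GANs use? They are continuous maps on a connected latent space, so a bad arrangement of finitely many particles does not answer the question. Second (II), if the guarantee fails, does a smaller $\epsilon$ or another kernel restore it? Third (III), can such a kernel be learned? The discriminator regresses on mini-batch potentials, whose variance is infinite if the kernel is too singular.

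In this paper we answer these questions for scale mixtures of Gaussians, up to an additive constant in the dimensions. The answer to (I) is negative for every bounded kernel of this class once $n$ and $m$ exceed an absolute constant. For (II), a singularity of order $\min(n,m)-O(1)$ is necessary, and order $n-2$ suffices when $2<n<m$. So the exponent must follow the *latent* dimension. For (III), optimality and finite variance are compatible in high dimension precisely up to $n=m/2+O(1)$.

Section 2 states the results and explains the construction, and Section 3 applies them to common kernels. The appendix contains the proofs.

**Related Work.** The Coulomb GAN builds on Hochreiter & Obermayer (2005). Its energy is a squared maximum mean discrepancy, and Arbel et al. (2019) discuss the obstacles to global convergence of the associated flow. Boufadène & Vialard (2023) exclude suboptimal local minima for the exact Coulomb kernel. For less singular kernels, Chizat et al. (2026) prove local convergence. Rosenzweig et al. (2026) show for most energy kernels that absolutely continuous critical points equal the target. These results on less singular kernels do not cover distributions carried by manifolds.

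The closest negative results concern particles. Sansone et al. (2018) illustrate local optima for Gaussian and inverse multiquadric kernels. Becker et al. (2022) prove stable approximate mode collapse in a model with isolated target points. A continuous generator cannot produce a finite distribution with two or more atoms. Our equilibria have connected support, resist all small displacements including those that split mass, and exist throughout a class of kernels.

Our positive result adapts the dimension bound for local minimizers of Balagué et al. (2013) and the comparison of mutually singular measures used by Boufadène & Vialard (2023). The lower bound is the main contribution. It borrows the expansion of a landscape in invariant moments from orbit recovery (Fan et al., 2023), criticality by symmetry (Palais, 1979), and the classical device of Pólya peaks for choosing a scale.

## 2 Equilibria of Coulomb GANs

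### 2.1 General Considerations

A *generator* is a locally Lipschitz map $G:\mathbb R^n\to\mathbb R^m$ applied to a standard Gaussian $z$. A uniform variable on an open cube is equivalent by a smooth change of coordinates. Let $p_x$ be the law of $G(z)$, let $p_y$ be the target, and put $\rho=p_y-p_x$. The potential and its mini-batch estimate are
$$\Phi(a)=\int k(a,b)\,d\rho(b),\qquad \hat\Phi(a)=\frac1{N_y}\sum_i k(a,y_i)-\frac1{N_x}\sum_i k(a,x_i).$$
The losses are
$$\mathcal L_D=\tfrac12\,\mathrm E\big(D(a)-\hat\Phi(a)\big)^2,\qquad \mathcal L_G=-\tfrac12\,\mathrm E\,D(G(z)).$$
The point $a$ is drawn independently of the batch, from $(p_x+p_y)/2$ blurred by a Gaussian of positive width. If $\mathcal L_D$ can be finite, its minimizer is $D=\Phi$ almost everywhere. We always take $\Phi$ itself as the equilibrium discriminator.

Let $\rho$ and $\Phi$ belong to $G^*$. We call $(\Phi,G^*)$ a **local Nash equilibrium** if, for some $\delta>0$,
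$$\mathrm E\,\Phi(G(z))\le \mathrm E\,\Phi(G^*(z))\qquad\text{whenever }\ \sup_z\|G(z)-G^*(z)\|<\delta .$$
For these losses to be defined, $G^*$ and its competitors $G$ are required to satisfy $\mathrm E\int k(G(z),b)\,d|\rho|(b)<\infty$. This is automatic for bounded kernels. The equilibrium is **optimal** if $p_x=p_y$.

### 2.2 Choice of Kernel

A **Gaussian mixture kernel** has the form
$$k(a,b)=\kappa(\|a-b\|^2),\qquad \kappa(s)=\int e^{-ts}\,d\Lambda(t),$$
where $\Lambda$ is a nonzero positive measure on $(0,\infty)$ and $\kappa(s)<\infty$ for $s>0$. All Plummer kernels with $d>0$ and $\epsilon\ge0$ are of this form. By Schoenberg (1938), so is every nonconstant continuous radial kernel that is positive definite in all dimensions, up to an additive constant.

The kernel has **order at most $d$** if $k(a,b)=O(\|a-b\|^{-d})$ as $a\to b$. Bounded kernels have order $0$.

**Theorem 1 (Suboptimal equilibria with smooth generators).** *There is an absolute constant $C_0$ with the following property. Let $k$ be a Gaussian mixture kernel of order at most $d\ge0$, and let $n,m\ge d+C_0$. Then there are a target $p_y$ produced by a smooth generator and a local Nash equilibrium with smooth $G^*$, such that the supports of $p_x$ and $p_y$ are disjoint compact connected manifolds. Moreover:*

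*(a) If $k$ is bounded, the distance between the supports is at least $2/3$ of the diameter of their union.*

*(b) For the Plummer kernels with exponent $d>0$, a single target serves for all $\epsilon$ in some interval $[0,\epsilon_0]$ with $\epsilon_0>0$. The distance between the supports is bounded below independently of $\epsilon$.*

*Proof.* See Section A.3.

### 2.3 From Moments to Traps

We place $p_x$ and $p_y$ on two orbits of a connected rotation group whose moments agree up to order two. In high dimension the potential is then governed by the third moments. Our group has only one invariant cubic $\psi$, so on the sphere the potential is close to a positive multiple of
$$\big(\psi(\text{target orbit})-\psi(\text{model orbit})\big)\,\psi(a),$$
up to a constant. The generator is trapped if its orbit is a local maximum of $\psi$ and the target orbit lies higher. We find two such orbits in $\mathfrak{so}(q)\otimes\mathfrak{so}(q)$.

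Samples might still escape by leaving the sphere. We show that every bounded Gaussian mixture has a length scale at which they cannot. For a singular kernel, we first average out the singularity by taking the product of both orbits with a large sphere of dimension at most $d$.

### 2.4 Optimality of the Bound

The dependence on $d$ in Theorem 1 is sharp up to the additive constant.

**Theorem 2 (Optimal equilibria for small latent dimension).** *Let $k(a,b)=\|a-b\|^{-d}$ with $0<d<m-2$, and let $n\le d+2$. Then for every target, every local Nash equilibrium is optimal.*

*Proof.* See Section A.4.

Call a kernel **sound** for $(n,m)$ if two conditions hold for every target that a generator can produce: $\inf_D\mathcal L_D<\infty$ for every generator, and every local Nash equilibrium is optimal.

**Theorem 3 (Half of the data dimension).** *If $m\ge4$ and $n<m/2+2$, some Gaussian mixture kernel is sound. If $m\ge2C_0$ and $n\ge m/2+C_0$, none is.*

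*Proof.* See Section A.5.

## 3 Examples

**Softened kernels.** A Plummer kernel with $\epsilon>0$ is bounded, whatever its exponent. Theorem 1(a) therefore applies once $n,m\ge C_0$, so Theorem 2 of Unterthiner et al. (2018) does not hold as stated. The same conclusion applies to Gaussian and Laplace kernels, and to positive sums of them over finitely many bandwidths. The scale of the target is adapted to the kernel here. Part (b) shows that sending $\epsilon\to0$ for a fixed target is no remedy when $n,m\ge d+C_0$.

**Image dimensions.** The original experiments include $n=32$ and $m=12288$. For these sizes the kernel $\|a-b\|^{-30}$ is sound, whereas the Coulomb kernel has infinite discriminator loss. This concerns the idealized game, with evaluation points independent of the batch, and says nothing about numerical conditioning. We have not computed $C_0$, so Theorem 1 makes no claim about these particular sizes.

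## 4 Conclusion

Continuity of the generator and realizability of the target do not protect a Coulomb GAN from suboptimal equilibria. Among Gaussian mixture kernels, and for $2<n<m$, the order of singularity needed is the latent dimension up to an additive constant. A finite discriminator loss then caps the latent dimension at $m/2+O(1)$. The best additive constant and the case of other kernels are not settled here.

## A Appendix

### A.1 Two Orbits

Let $q\ge13$ and $N=q(q-1)/2$. Give $\mathfrak g=\mathfrak{so}(q)$ the Frobenius inner product and an orthonormal basis $e_1,\dots,e_N$. The form $f(X,Y,Z)=\langle[X,Y],Z\rangle$ is alternating. The Killing form is $(q-2)\operatorname{tr}(XY)$, so $\|f\|^2=(q-2)N$.

The connected group $H=SO(q)\times SO(q)$ acts orthogonally on $V=\mathfrak g\otimes\mathfrak g$ by conjugation in each factor. The trilinear form $T=f\otimes f$ on $V$ is symmetric and invariant. Put $\psi(u)=T(u,u,u)$.

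Identify $\mathbb R^4\subset\mathbb R^q$ with the quaternions. Let $J_1,J_2,J_3$ be one half of left multiplication by the three imaginary units, extended by zero. They are orthonormal, and $[J_1,J_2]=J_3$ cyclically. Define the unit vectors
$$u_0=\frac1{\sqrt3}\sum_{i=1}^3J_i\otimes J_i,\qquad u_1=\frac1{\sqrt N}\sum_{i=1}^Ne_i\otimes e_i .$$
Then
$$\psi_0:=\psi(u_0)=\frac2{\sqrt3},\qquad \psi_1:=\psi(u_1)=\frac{q-2}{\sqrt N}\ \xrightarrow{q\to\infty}\ \sqrt2>\psi_0. \tag{1}$$
Let $K_i=Hu_i$, and let $U_i$ be uniform on $K_i$.

**Lemma 1 (A local maximum of the cubic).** *Write $\nabla^2\psi(u_0)=6\psi_0L$. Then $Lu_0=u_0$, $\nabla\psi(u_0)=3\psi_0u_0$ and $\|L\|\le1$. On the orthogonal complement $\mathcal N$ of $\mathbb Ru_0\oplus T_{u_0}K_0$ we have $L\le3/8$. The orbit $K_0$ has dimension $3+8(q-4)$. The stabilizer of $u_0$ fixes only the multiples of $u_0$.*

*Proof.* The definition of $T$ gives
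$$L=\tfrac12\sum_i\operatorname{ad}J_i\otimes\operatorname{ad}J_i .$$
Under $\mathfrak s=\operatorname{span}(J_i)\cong\mathfrak{su}(2)$ we have $\mathfrak g=\mathfrak s\oplus\mathfrak m\oplus\mathfrak z$. Here $\mathfrak m\cong\mathbb R^4\otimes\mathbb R^{q-4}$, and $\mathfrak z$ is the sum of $\mathfrak{so}(q-4)$ and the right multiplications by imaginary quaternions. The three summands carry spins $1$, $\frac12$ and $0$.

Expand the Casimir operator of a tensor product. On the spin $J$ part of the product of spins $j$ and $j'$, this shows that $L$ equals
$$\tfrac14\big[j(j+1)+j'(j'+1)-J(J+1)\big].$$
The eigenvalues are therefore as follows.

| Block | Eigenvalues of $L$ |
|---|---|
| $\mathfrak s\otimes\mathfrak s$ | $1,\ \frac12,\ -\frac12$ |
| $\mathfrak s\otimes\mathfrak m$ and $\mathfrak m\otimes\mathfrak s$ | $\frac12,\ -\frac14$ |
| $\mathfrak m\otimes\mathfrak m$ | $\frac38,\ -\frac18$ |
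| any block with a factor $\mathfrak z$ | $0$ |

The eigenvalue $1$ is simple, with eigenvector $u_0$. Euler's identity then gives the gradient. The eigenvalue $\frac12$ has multiplicity $3+2\dim\mathfrak m$.

By invariance, $\nabla\psi(u)=3\psi_0u$ on $K_0$. Differentiating along $K_0$ shows that $L=\frac12$ on $T_{u_0}K_0$. This tangent space contains
$$\sum_i\big([X,J_i]\otimes J_i+J_i\otimes[Y,J_i]\big),\qquad X\in\mathfrak s\oplus\mathfrak m,\quad Y\in\mathfrak m,$$
and this expression vanishes only for $X=Y=0$. So the tangent space is the whole $\frac12$-eigenspace, and $L\le\frac38$ on $\mathcal N$.

The stabilizer contains $\exp\mathfrak z\times\exp\mathfrak z$. Its fixed vectors lie in $\mathfrak s\otimes\mathfrak s$, because the centralizer of $\mathfrak z$ is $\mathfrak s$. It also contains the diagonal copy of $\exp\mathfrak s$, which fixes only $\mathbb Ru_0$ in $\mathfrak s\otimes\mathfrak s$. ∎

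**Lemma 2 (Moments).** *For $i=0,1$ and $u\in V$,*
$$\mathrm E\langle u,U_i\rangle=0,\qquad \mathrm E\langle u,U_i\rangle^2=\frac{\|u\|^2}{N^2},\qquad \mathrm E\langle u,U_i\rangle^3=\frac{\psi_i\,\psi(u)}{(q-2)^2N^2}. \tag{2}$$
*With an absolute constant $C$,*
$$\|\langle u,U_i\rangle\|_{L^8}\le Cq^{-2}\|u\|,\qquad \mathrm E\|u_0-U_0\|^{-8}\le C,\qquad |\langle u_0,U_1\rangle|\le\sqrt{3/N}. \tag{3}$$

*Proof.* The $SO(q)$-invariant tensors with fewer than $q$ indices are spanned by complete contractions (Weyl, 1939). Hence $\mathfrak g$ has no invariant linear form, and its invariant bilinear and trilinear forms are multiples of the inner product and of $f$. The tensor $\mathrm EU_i^{\otimes j}$ is the orthogonal projection of $u_i^{\otimes j}$ onto the $H$-invariants. Since $\|T\|^2=\|f\|^4$, this gives (2).

For the $L^8$ bound we compare Haar and Gaussian matrices, following an idea of Marcus & Pisier (1981). Write a standard Gaussian $q\times q$ matrix in polar form $\Gamma=gS$. Then $g$ is Haar on $O(q)$ and independent of $S$. Let $s_i$ be the eigenvalues of $S$. By equivariance,
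$$\mathrm E[SXS]=\alpha X\quad(X\in\mathfrak g),\qquad \alpha=\frac{\mathrm E(\sum s_i)^2-\mathrm E\sum s_i^2}{2N}.$$
We have $\mathrm E\sum s_i^2=q^2$ and $\mathrm E\sum s_i^4\le3q^3$. Hölder's inequality gives $(\mathrm E\sum s_i)^2\ge q^3/3$, and so $\alpha\ge q/4$.

In the standard basis of $\mathfrak g$, the entries of the map $M_\Gamma:X\mapsto\Gamma X\Gamma^\top$ are the $2\times2$ minors of $\Gamma$. They are orthogonal in $L^2$ and have second moment $2$. For an independent copy $\Gamma'=g'S'$, the quartic polynomial $Q=\langle u,(M_\Gamma\otimes M_{\Gamma'})u_i\rangle$ thus has $\|Q\|_{L^2}=2\|u\|$.

Gaussian hypercontractivity gives $\|Q\|_{L^8}\le7^2\|Q\|_{L^2}$ for polynomials of degree at most four (Janson, 1997, Chapter 5). Moreover,
$$\mathrm E[Q\mid g,g']=\alpha^2\langle u,(g,g')u_i\rangle .$$
Jensen's inequality now gives the first bound in (3). Restricting to $\det g=\det g'=1$ costs at most a factor $4$ in the eighth moment.

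Next let $\Pi$ be the projection onto $(\mathbb R^4)^\perp$. The map $X\mapsto\Pi X$ is a contraction that kills every $J_i$. Apply it to the first tensor factor of $u_0-U_0$, where $U_0=(g,g')u_0$. This gives
$$\|u_0-U_0\|^2\ge\tfrac13\sum_i\|\Pi gJ_i\|^2\ge\tfrac14\|\Pi g_1\|^2,$$
where $g_1$ is the first column of $g$. The variable $\|\Pi g_1\|^2$ has law $\mathrm{Beta}(b,2)$ with $b=(q-4)/2$. Its moment of order $-4$ is $b(b+1)/((b-3)(b-4))$, which is bounded for $q\ge13$.

Finally, $\sqrt N\,U_1$ is an orthogonal $N\times N$ matrix, so $|\langle J_i\otimes J_i,U_1\rangle|\le N^{-1/2}$. ∎

### A.2 Choice of Scale

For a Gaussian mixture profile write $A_j=(-1)^j\kappa^{(j)}>0$. Call the profile **normalized** if
$$A_4(2)=1,\qquad A_4(s)\le\max\{(2/s)^4,\ (2/s)^{19/4}\}\quad\text{for all }s>0 .$$
Integrating over $(2,\infty)$, and comparing left derivatives at $2$, we get
$$A_3(2)\le\tfrac23,\qquad A_5(2)\le\tfrac{19}8. \tag{4}$$
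The sequence $A_j(2)$ is log-convex in $j$. We also have $A_j(s)=\int_s^\infty A_{j+1}$ and $A_{j+1}(s)\le Cs^{-1}A_j(s/2)$. Hence, with an absolute constant $C$,
$$A_j(2)\ge(8/19)^{4-j}\quad(1\le j\le3),\qquad A_j(s)\le C\max\{s^{-j},s^{-j-3/4}\}\quad(1\le j\le6). \tag{5}$$

For $\ell\ge1$, let $\theta,\theta'$ be independent and uniform on the unit sphere $S^\ell$. Put $Z_\ell(t)=\mathrm E\,e^{-t\|\theta-\theta'\|^2}$, and put $Z_0=1$. A cap of radius $r\le2$ has measure comparable to $r^\ell$. So, with constants depending on $\ell$,
$$Z_\ell(t)\asymp(1+t)^{-\ell/2},\qquad t^j|Z_\ell^{(j)}(t)|\le CZ_\ell(t/2)\le C_\ell Z_\ell(t)\quad(j=1,2). \tag{6}$$

By *rescaling* we mean changing the unit of length and multiplying the kernel by a positive number. This does not affect the claims of Theorem 1.

**Lemma 3 (A good scale).** *Let $k$ be a Gaussian mixture kernel of order at most $d$. There is an integer $0\le\ell\le d$ with the following property.*

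- *If $\ell=0$, a rescaling of $\kappa$ is normalized.*
- *If $\ell\ge1$, there are arbitrarily large $R$ such that, after a rescaling depending on $R$, the profile $\bar\kappa(s)=\mathrm E\,\kappa(s+R^2\|\theta-\theta'\|^2)$ is normalized and satisfies $\bar\kappa(R^2)\le1$.*

*Proof.* Constants in this proof may depend on the kernel and on $d$. Put
$$\kappa_\ell(s)=\int e^{-ts}Z_\ell(t)\,d\Lambda(t),\qquad B_\ell=\kappa_\ell^{(4)}.$$
Then $s^4B_\ell(s)\le C\kappa_\ell(s/2)$, which tends to zero as $s\to\infty$.

Let $\ell\ge0$ be the least integer for which $s^{19/4}B_\ell(s)\to0$ as $s\to0$. It exists and is at most $d$, because $\kappa_{\lfloor d\rfloor}(s)=O(s^{-1/2})$. This bound is immediate for $d<1$. For $d\ge1$ and $s\le1$ we have
$$\kappa_{\lfloor d\rfloor}(s)\le Cs^{-1/2}\,\mathrm E\|\theta-\theta'\|^{1-d},$$
and the expectation is finite since $d-1<\lfloor d\rfloor$.

For $\sigma>0$ let $\omega_\sigma(s)=s^4\min\{1,(s/\sigma)^{3/4}\}$. The function $\omega_\sigma B_\ell$ tends to zero at $0$ and at $\infty$, so it has a maximizer $s_*$. Maximality gives
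$$B_\ell(s)\le B_\ell(s_*)\max\{(s_*/s)^4,(s_*/s)^{19/4}\}.$$
Set $R^2=2/s_*$ and $M=(s_*/2)^4B_\ell(s_*)$. Then $\kappa_\ell(s/R^2)/M$ is normalized. This settles the case $\ell=0$.

If $\ell\ge1$, this profile is $\bar\kappa$ for the rescaled kernel $\kappa(s/R^2)/M$. By (6),
$$B_{\ell-1}(s)\le Cs^{-1/2}B_\ell(s/2)\qquad(s\le1).$$
So $s^4B_\ell(s)$ is unbounded near zero, since otherwise $\ell$ would not be least. As $\sigma\to0$, it follows that $M\ge\frac1{16}\max\omega_\sigma B_\ell\to\infty$. This forces $s_*\to0$. Thus $R\to\infty$ and $\bar\kappa(R^2)=\kappa_\ell(1)/M\to0$. ∎

### A.3 Proof of Theorem 1

We must find two distributions for which $\Phi$ has a local maximum along the entire support of $p_x$. We first remove the large sphere from the calculation and expand the potential. We then adjust two radii of the target so that the field vanishes exactly.

Apply Lemma 3, and put $\bar\kappa=\kappa$ if $\ell=0$. From now on $A_j$ refers to $\bar\kappa$, and is evaluated at $2$ unless an argument is shown. Constants in $O(\cdot)$ are absolute. We will fix $q$ as a large absolute constant, and only then choose $R$.

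**Step 1: the distributions.** Put
$$\gamma=\frac43\,\frac{\psi_0(\psi_1-\psi_0)}{(q-2)^2N^2},\qquad c_*=\frac{\frac32A_3-A_4}{A_2}.$$
By (1), $\gamma\asymp q^{-6}$. By (4) and (5), $c_*\le0$ and $c_*=O(1)$. Consider parameters
$$|c-c_*|\le1/q,\qquad |h|\le\gamma^2,\qquad \lambda=\sqrt{1-c\gamma}. \tag{7}$$

Take $C_0=N^2+1$ and split $\mathbb R^m=V\oplus\mathbb R^{\ell+1}\oplus W$. With $\theta$ independent of $U_0$ and $U_1$, let
$$p_x=\operatorname{law}(U_0,\ R\theta,\ 0),\qquad p_y=\operatorname{law}(\lambda U_1,\ (R+h)\theta,\ 0).$$
By symmetry, the potential at $(u,(R+r)\theta,w)$ depends only on $\xi=(u,r,w)$. If $\ell=0$, we omit the middle summand and the variables $r$ and $h$.

Put $\xi_0=(u_0,0,0)$. For a function of $\xi$, let $\|\cdot\|_*$ be the norm of its gradient plus the operator norm of its Hessian, both taken at $\xi_0$.

**Step 2: flattening the large sphere.** Put
$$s_0=\|u-U_0\|^2+r^2+\|w\|^2,\qquad s_1=\|u-\lambda U_1\|^2+(r-h)^2+\|w\|^2,$$
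and let $\Phi_\flat=\mathrm E\,\bar\kappa(s_1)-\mathrm E\,\bar\kappa(s_0)$. If $\ell=0$, then $\Phi=\Phi_\flat$. Otherwise, let $\bar\Lambda$ be the mixing measure of $\bar\kappa$. Then
$$\Phi=\mathrm E\int\big[e^{-ts_1}\beta_t(r,h)-e^{-ts_0}\beta_t(r,0)\big]\,d\bar\Lambda(t),\qquad \beta_t(r,h)=\frac{Z_\ell\big(t(R+r)(R+h)\big)}{Z_\ell(tR^2)}.$$
By (6), uniformly in $t>0$ and $|r|,|h|\le1$,
$$|\beta_t-1|+|\partial_r\beta_t|+|\partial_r^2\beta_t|\le C_\ell/R .$$
By (5) and $\bar\kappa(R^2)\le1$, we have $\bar\kappa(s)\le C(s^{-3/4}+\log R)$.

Near $\xi_0$, (5) bounds the first and second derivatives of $\bar\kappa(s_i)$ by $Cs_i^{-7/4}$. The factor $\beta_t$ changes them by at most $C_\ell R^{-1}(\log R)\,s_i^{-7/4}$. By (3), $s_1$ stays away from zero. The singularity $s_0^{-7/4}$ is uniformly integrable, since $K_0$ is a compact manifold of dimension at least four. Hence $\Phi$ is $C^2$ near $\xi_0$, and we may differentiate under the expectation. Using (3) once more,
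$$\|\Phi-\Phi_\flat\|_*\le C_\ell R^{-1}\log R .$$
For any given $q$, we choose $R$ so large that this is at most $\gamma^3$.

**Step 3: expansion.** Let $S=1+\|\xi\|^2$. We claim that, uniformly over (7),
$$\|\gamma^{-1}\Phi_\flat-\Psi_c\|_*=O(q^{-2}),\qquad \Psi_c=c\,A_1(S)+A_3(S)\,\frac{\psi(u)}{\psi_0}. \tag{8}$$

With $\zeta=\langle u,U_0\rangle$ we have $s_0=S-2\zeta$, and Taylor's formula gives
$$\bar\kappa(s_0)=\sum_{j=0}^3A_j(S)\frac{(2\zeta)^j}{j!}+\frac{(2\zeta)^4}6\int_0^1(1-\tau)^3A_4(S-2\tau\zeta)\,d\tau .$$
We bound the first two derivatives of the remainder at $\xi_0$ in a unit direction, whose $V$-component we call $e$.

- On the event $|\langle u_0,U_0\rangle|\le\frac12$, they are $O(\langle u_0,U_0\rangle^4+\langle e,U_0\rangle^4)$ by (5). By (3), this has expectation $O(q^{-8})$.
- The complementary event has probability $O(q^{-16})$ by (3). There we bound $\bar\kappa(s_0)$ and the Taylor polynomial separately, and the derivatives are $O(\|u_0-U_0\|^{-4})$. By Cauchy–Schwarz and (3), the contribution is again $O(q^{-8})$.

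The same expansion applies to
$$s_1=S'-2\lambda\langle u,U_1\rangle,\qquad S'=S-c\gamma-2rh+h^2 .$$
Here only the first event occurs, by the last bound in (3).

Now subtract the two expansions and use (2). All errors below are measured in $\|\cdot\|_*$.

- The terms $j=0$ give $c\gamma A_1(S)+O(\gamma^2)$.
- The terms $j=1$ vanish.
- The terms $j=2$ give $2N^{-2}\|u\|^2\big(\lambda^2A_2(S')-A_2(S)\big)=O(\gamma q^{-4})$.
- The terms $j=3$ give $\gamma A_3(S)\psi(u)/\psi_0+O(\gamma^2)$. Here Lemma 1 bounds the derivatives of $\psi$.

Since $q^{-8}=O(\gamma q^{-2})$, this proves (8).

**Step 4: the leading term is a trap.** By Lemma 1,
$$\nabla\Psi_c(\xi_0)=(-2cA_2-2A_4+3A_3)\,\xi_0=-2A_2(c-c_*)\,\xi_0. \tag{9}$$
At $c=c_*$, with $L$ extended by zero outside $V$,
$$\nabla^2\Psi_{c_*}(\xi_0)=-3A_3I+6A_3L+(4c_*A_3+4A_5-12A_4)\,\xi_0\xi_0^\top .$$
The normal space to $K_0$ splits into three blocks, and this Hessian preserves each of them.

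- On $\mathcal N$ it is at most $-\frac34A_3$, by Lemma 1.
- In the directions $(r,w)$ it equals $-3A_3$.
- In the direction $\xi_0$, by (4) and $c_*\le0$, it equals
$$3A_3+4c_*A_3+4A_5-12\ \le\ 2+\tfrac{19}2-12=-\tfrac12 .$$

Since $A_3\ge8/19$, the Hessian is at most $-6/19$ on the normal space. By (7), (8) and Step 2, $\gamma^{-1}\nabla^2\Phi(\xi_0)$ differs from it by $O(1/q)$. So for large $q$, $\nabla^2\Phi(\xi_0)$ is negative definite on the normal space for all parameters (7).

**Step 5: the field vanishes.** The potential is $H$-invariant and even in $w$. By the last statement of Lemma 1, its gradient at $\xi_0$ can only have components along $u_0$ and along $r$. By (8), (9) and Step 2, these are
$$\gamma\big(-2A_2(c-c_*)+O(q^{-2})\big)\qquad\text{and}\qquad 2h\,\mathrm EA_1(s_1)+O(\gamma^3).$$
At $\xi_0$ we have $s_1=2+O(1/q)$. Hence $\mathrm EA_1(s_1)$ is bounded below by a positive absolute constant, by (5).

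Fix $q$ large enough for all the estimates above. The first component has opposite signs on the two sides $c=c_*\pm1/q$ of the rectangle (7). The second has opposite signs on the two sides $h=\pm\gamma^2$. Both are continuous in $(c,h)$, so the Poincaré–Miranda theorem gives a common zero. For $\ell=0$ the intermediate value theorem suffices.

For these parameters, $\xi_0$ is a strict local maximum of $\Phi$ on the normal space. Every point near $K_0$ can be moved by $H$ into that space, close to $\xi_0$. So $\Phi$ is constant on $\operatorname{supp}p_x$, and is no larger anywhere within some distance $\delta>0$ of it. Every generator with law $p_x$ therefore gives a local Nash equilibrium, even against measurable competitors.

**Step 6: smooth generators.** In Hurwitz's parametrization, a Haar element of $SO(q)$ is a product of $N$ plane rotations with independent angles. Each angle has a smooth positive density on an open interval (see Diaconis & Forrester, 2017). Spherical coordinates express a uniform point of $S^\ell$ through $\ell$ such angles.

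Each angle is a smooth function of one Gaussian coordinate, by the quantile transform. Thus $p_x$ and $p_y$ are both produced by smooth generators that use $2N+\ell\le n$ latent coordinates. Their supports are orbits of a compact connected group, hence compact connected manifolds.

By (3), and after enlarging the absolute constant $q$ if necessary, the distance between the supports is at least
$$\big(1+\lambda^2-2\lambda\sqrt{3/N}\big)^{1/2}\ge1.4 .$$
If $k$ is bounded, Lemma 3 applies with $d=0$ and gives $\ell=0$. The union of the supports then has diameter at most $2\max(1,\lambda)\le2.1$. This proves the main statement and (a).

**Step 7: softening.** For (b), fix the target constructed for $\|a-b\|^{-d}$. Let $\mu_{\alpha,\eta}$ be the law of $(\alpha U_0,(R+\eta)\theta,0)$, with $\eta$ omitted if $\ell=0$. For the Plummer kernel $k_\epsilon$ put
$$F_\epsilon(\alpha,\eta)=\tfrac12\iint k_\epsilon\,d\mu_{\alpha,\eta}\,d\mu_{\alpha,\eta}-\iint k_\epsilon\,d\mu_{\alpha,\eta}\,dp_y .$$
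Softening only adds $\epsilon^2$ to squared distances, so the integrable bounds of Step 2 hold uniformly. Hence $F_\epsilon$, and the Hessian of the corresponding potential at $(\alpha u_0,\eta,0)$, are continuous in $(\alpha,\eta,\epsilon)$ near $(1,0,0)$.

For $(\alpha,\eta)\neq(1,0)$ close to $(1,0)$, positive definiteness of the kernel and Step 5 give
$$F_0(\alpha,\eta)-F_0(1,0)\ \ge\ \Phi(\xi_0)-\Phi(\alpha u_0,\eta,0)\ >\ 0 .$$
So for small $\epsilon$, the function $F_\epsilon$ has local minimizers $(\alpha_\epsilon,\eta_\epsilon)$ that tend to $(1,0)$.

The partial derivatives of $F_\epsilon$ are the negatives of the two components of the potential's gradient that symmetry allows. That gradient therefore vanishes on the support of $\mu_{\alpha_\epsilon,\eta_\epsilon}$. The normal Hessian remains negative definite by continuity. As in Steps 5 and 6, this is an equilibrium with a smooth generator. Its support converges to $\operatorname{supp}p_x$, so it stays a fixed distance from the target. ∎

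### A.4 Proof of Theorem 2

Recall that $k(a,b)=\|a-b\|^{-d}$ with $0<d<m-2$ and $n\le d+2$. We first show that at an equilibrium, spreading a sample over a small ball cannot raise its potential. We then show that it does raise the potential at almost every point where the model has excess mass.

**Step 1.** Let $\Phi_t(a)$ be the average of $\Phi$ over the ball $B(a,t)$, with $\Phi_0=\Phi$. Put $P(a)=\int k(a,b)\,d|\rho|(b)$, which is $p_x$-integrable by the definition of an equilibrium. The kernel is superharmonic, so ball averages of $P$ are at most $P$. Wherever $P(a)<\infty$, the function $t\mapsto\Phi_t(a)$ is continuous and bounded in absolute value by $P(a)$.

Take $r<\delta$, a smooth function $\chi:\mathbb R^n\to[0,1]$, and $v$ uniform in the unit ball. By Fubini's theorem, $G^*+r\chi v$ is an allowed competitor for almost every $v$. Averaging the equilibrium inequality over $v$ gives
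$$\mathrm E\big[\Phi_{r\chi(z)}(G^*(z))-\Phi(G^*(z))\big]\le0 .$$
Let $\chi$ converge almost everywhere to the indicator of an arbitrary Borel set, and use dominated convergence. It follows that, for $p_x$-almost every $a$,
$$\Phi_{1/j}(a)\le\Phi(a)\qquad\text{for all integers }j>1/\delta . \tag{10}$$

**Step 2.** Suppose $\rho\ne0$, with Jordan decomposition $\rho^+-\rho^-$. Then $0\neq\rho^-\le p_x$. Since $G^*$ is locally Lipschitz, every point $a$ in its image satisfies $p_x(B(a,t))\ge c_at^n$ for small $t$, with $c_a>0$.

By Besicovitch's differentiation theorem, $\rho^-$-almost every $a$ satisfies
$$\lim_{t\to0}\frac{\rho^-(B(a,t))}{p_x(B(a,t))}>0,\qquad \lim_{t\to0}\frac{\rho^+(B(a,t))}{\rho^-(B(a,t))}=0 .$$
Fix such a point in the image of $G^*$ at which (10) holds and $P(a)<\infty$.

Consider $\|x\|^{-d}$ minus its average over $B(x,1)$. This function is continuous and positive for $x\ne0$, because
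$$\Delta\|x\|^{-d}=-d(m-2-d)\|x\|^{-d-2}<0 .$$
It is comparable to $\|x\|^{-d}$ near zero and, by Taylor's formula, to $\|x\|^{-d-2}$ at infinity. It is therefore comparable to $\varphi(\|x\|)$, where $\varphi(t)=\min(t^{-d},t^{-d-2})$. By scaling, there are constants $c_1,c_2>0$ with
$$r^d\big(\Phi_r(a)-\Phi(a)\big)\ge c_1I^-_r-c_2I^+_r,$$
where
$$I_r^\pm=\int\varphi(\|a-b\|/r)\,d\rho^\pm(b)=\int_0^\infty\rho^\pm(B(a,t))\,\big(-\partial_t\varphi(t/r)\big)\,dt .$$

Given $\eta>0$, choose $t_0$ such that $\rho^+(B(a,t))\le\eta\,\rho^-(B(a,t))$ and $\rho^-(B(a,t))\ge ct^n$ for all $t\le t_0$, with $c>0$. For $r<t_0$ we then have
$$I_r^+\le\eta I_r^-+(r/t_0)^{d+2},\qquad I_r^-\ge c\,r^{d+2}\int_r^{t_0}t^{n-d-3}\,dt .$$
The last integral diverges as $r\to0$, because $n\le d+2$. Hence $I_r^+=o(I_r^-)$, and $\Phi_r(a)>\Phi(a)$ for all small $r$. This contradicts (10). ∎

### A.5 Proof of Theorem 3

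Let $m\ge4$ and $n<m/2+2$. Choose $d>0$ with $n-2\le d<\min(n,m/2)$. Then $d<m-2$, so Theorem 2 applies to $\|a-b\|^{-d}$. The evaluation point $a$ has a bounded density, and $2d<m$. Hence $\sup_b\mathrm E_a\,k(a,b)^2<\infty$, and $\mathcal L_D$ is finite already for $D=0$. This kernel is sound.

Conversely, let $m\ge2C_0$ and $n\ge m/2+C_0$, and suppose that a Gaussian mixture kernel is sound. Take a realizable target that is not a point mass, any generator, and a discriminator with finite loss. Replace the batch point $y_1$ by an independent copy $y_1'$ and subtract the two residuals. This gives
$$\mathrm E\big(k(a,y_1)-k(a,y_1')\big)^2<\infty .$$
So the expectation over $a$ is finite for some fixed pair $y_1\ne y_1'$. Near $y_1$, the term $k(a,y_1')$ is bounded and the density of $a$ is bounded below. Therefore $k(\cdot,y_1)$ is square integrable near $y_1$.

The profile $\kappa$ is decreasing, so $\kappa(r^2)^2r^m$ is bounded as $r\to0$. Thus $k$ has order at most $m/2$. Since $n,m\ge m/2+C_0$, Theorem 1 gives a realizable target with a suboptimal local Nash equilibrium. This contradicts soundness. ∎
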